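# Limits of Transformation Equivariance for Estimators of Extreme Conditional Quantiles with Functional Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract** Conditional quantiles commute with increasing transformations of the response, but their extreme value estimators do not. We determine how far the estimator of He, Cheng and Tong (2018) can be improved in this respect. An estimator that commutes with the increasing affine maps, and with one increasing $C^1$ map that is not a Möbius map, takes no finite value other than an observed response. Commuting with Möbius maps, such as $y\mapsto-1/y$, is compatible with extrapolation. We find its local minimax cost over laws that are generalized Pareto above the threshold and arbitrary below it. For a tail index $-1/2<\gamma<0$, the optimal asymptotic variance is multiplied by exactly $1/(4\gamma^2)$. Let $k$ be the expected local number of exceedances and $D$ the extrapolation ratio. For $\gamma=0$, $0<\gamma<1/2$, $\gamma=1/2$ and $\gamma>1/2$, a uniformly consistent Möbius equivariant estimator exists if and only if $\log D=o(k^{1/4})$, $D=o(k^{1/(2\gamma)})$, $D=o(k\log k)$ and $D=o(k)$, respectively. Without the constraint, $\log D=o(k^{1/2})$ suffices.

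**Keywords** Extreme conditional quantile, functional covariate, equivariance, Möbius transformation, minimax lower bound

**MR(2010) Subject Classification** 62G32, 62C20

## 1 Introduction

A response can often be recorded on several scales, such as a concentration or its inverse, or a wave height or its square. Quantiles are unaffected by this choice, because they commute with increasing transformations. So do empirical quantiles. Beyond the range of the data one has to extrapolate, and then the choice matters. In [15], a 100-year wave height is estimated at 14.66 metres from the heights and at 16.27 metres from their squares.

The issue has also arisen for functional covariates. Gardes and Girard [4] treated heavy tails, and in their analysis of spectrometric data they used the inverse of the fat content as the response. He, Cheng and Tong [6] adapted the refined Pickands estimators of [1, 2] to allow a conditional tail index $\gamma$ of any sign. They presented it as an advantage that the response no longer has to be inverted. Apart from its smoothing in the response, their estimator commutes with affine maps. It still gives incompatible answers for $Y$ and $-1/Y$, however. We ask whether their result can be improved so that the choice of scale has no effect at all.

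It is known that a statistic commuting with *all* increasing maps must select one of the observations; see the surveys [8, 17]. Giblin and Markovic [5] proved that the Möbius group is a maximal closed group of orientation preserving homeomorphisms of the circle. Möbius equivariance was studied for the Cauchy family in [9], and power transformations were brought into extreme value analysis in [13, 15]. Likelihood theory and minimax bounds for tails, without this constraint, are given in [3, 11]. We know of no earlier estimator or risk bound for Möbius equivariant extrapolation, even without a covariate.

We first show that a *single* increasing $C^1$ map that is not Möbius, added to the affine maps, already forces an estimator to select an observation whenever it is finite. No extrapolation rule can therefore commute with both changes of units and the logarithm, or with both changes of units and the square. This is a counterpart of [5] for maps defined on intervals, and its proof is short and independent of that work.

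This leaves only the Möbius maps, which are generated by the affine maps and the inversion discussed in [6]. We construct an extrapolating estimator that commutes with them, and we prove lower bounds for all such estimators. The bounds are local minimax bounds over laws that are generalized Pareto above the threshold and arbitrary below it. They give the exact range of consistent extrapolation for every $\gamma\ge0$. For $|\gamma|<1/2$ they also give the optimal variance throughout the range of consistency. In particular, for quantiles at or beyond the edge of the local sample, the rate of [6] can be retained if and only if the tail is short.

## 2 Main Results

### 2.1 Notation and Assumptions

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathcal F\times\mathbb R$, where $\mathcal F$ carries a semi-metric $d$. The conditional law of $Y$ may depend on $n$. Write $\bar F(y|u)=\mathbb P(Y>y|X=u)$ and $q(p|u)=\inf\{y:\bar F(y|u)\le p\}$. Fix $x\in\mathcal F$ and a bandwidth $h=h_n$. Let $B(x,h)$ be the closed ball and $\rho_x(h)=\mathbb P(X\in B(x,h))$.

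The target is $q(\varphi_n|x)$ and the intermediate order is $\tau_n$. We assume throughout that
$$\tau_n\to0,\qquad k_n:=n\tau_n\rho_x(h)\to\infty,\qquad D_n:=\tau_n/\varphi_n\to\infty,$$
and we put $L_n=\log D_n$. Nothing else is required of the law of $X$, so the case without a covariate is included.

For a kernel $\mathcal K$, let $\mathcal K_i=\mathcal K(d(x,X_i)/h)$, $m_l=\mathbb E\mathcal K_1^l$ and $\delta_n=(n\tau_nm_1^2/m_2)^{-1/2}$. We use the kernel quantile of [6] without smoothing in the response:
$$\hat q_n(p|x)=\inf\Big\{y:\sum_{i=1}^n\mathcal K_i(\mathbb I\{Y_i>y\}-p)\le0\Big\}.\tag{2.1}$$
It is taken to be $+\infty$ if the ball contains no $X_i$. Fix $K\ge4$ and $r\in(0,1)$, and let $\Delta=\log(1/r)$ and $s_j=(j-1)\Delta$ for $j=1,\dots,K$.

As in [6], let $U_z(t)=\int_1^tu^{z-1}du$ and $U_z'(t)=\partial U_z(t)/\partial z$. For $\kappa\ge0$ and $s>0$ define
$$c_\kappa(s)=\frac{\sqrt\kappa}{2}\coth\frac{\sqrt\kappa\,s}{2},\qquad c_0(s)=\frac1s .$$
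On $c_\kappa$, a prime denotes differentiation in $s$ and a dot denotes differentiation in $\kappa$. The basic identity is
$$1/U_z(e^s)=c_{z^2}(s)-z/2.\tag{2.2}$$
It shows that the generalized Pareto laws with indices $z$ and $-z$ are Möbius images of each other.

Given $\gamma\in\mathbb R$ and scale constants $a_n>0$, put
$$Q_n(s)=\frac{q(e^{-s}\tau_n|x)-q(\tau_n|x)}{a_n},\qquad \Lambda_n=\begin{cases}1,&\gamma\ne0,\\ L_n,&\gamma=0,\end{cases}\qquad R_n=\Lambda_nU_\gamma(D_n)^2 .$$
Our limit theorem uses the following assumptions.

**(F1)** $\mathcal K$ vanishes outside $[0,1]$ and lies between two positive constants on $[0,1]$.

**(F2)** $\bar F(\cdot|x)$ is continuous. For some $\epsilon>0$, $Q_n$ is differentiable on $S=[-\epsilon,s_K+\epsilon]$, and $Q_n'(s)\to e^{\gamma s}$ uniformly on $S$.

**(F3)** $\bar F(q(e^{-s}\tau_n|x)\,|\,u)=e^{-s}\tau_n(1+o(\delta_n))$ uniformly in $s\in S$ and $u\in B(x,h)$.

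**(F4)** There are functions $\zeta_n=\alpha_nc_{\kappa_n}+\beta_n$ with $\kappa_n\ge0$, $(\alpha_n,\beta_n)\to(1,-\gamma/2)$, $(\kappa_n-\gamma^2)\Lambda_n^2\to0$ and $\zeta_n(L_n)U_\gamma(D_n)\to1$, such that
$$Q_n(s_j)-1/\zeta_n(s_j)=o(\delta_n)\quad(2\le j\le K),\qquad Q_n(L_n)-1/\zeta_n(L_n)=o(\delta_nR_n).$$

Under (F1), $\delta_n\asymp k_n^{-1/2}$, and $\delta_n=k_n^{-1/2}$ for the uniform kernel. For a fixed law, (F2) follows from the von Mises condition of [6], with $\gamma=\gamma(x)$. Assumption (F3) is the oscillation condition of [6], imposed on an interval of levels. Since $U_\gamma'(D_n)=O(R_n)$, the bias conditions of [6, Corollary 2.6] imply (F4) with $\zeta_n=c_{\gamma^2}-\gamma/2$.

### 2.2 Estimation

An *estimator* is a measurable function $T$ of the sample with values in $\mathbb R\cup\{+\infty\}$. We suppress the covariates and write $T(y)$, where $y=(y_1,\dots,y_n)$. A *transformation* is a strictly increasing $C^1$ function $\psi$ on an open interval $I$. We say that $T$ *commutes* with $\psi$ if, for all covariate values, all $y\in I^n$ and all $t\in I$,
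$$T(y)=t\iff T(\psi(y_1),\dots,\psi(y_n))=\psi(t).$$

A transformation is *Möbius* if it has the form $(b_1y+b_2)/(b_3y+b_4)$. An estimator is *projective* if it commutes with every Möbius transformation. The value $+\infty$ is allowed because the pole of a transformation may lie between the data and the estimate.

**Theorem 2.1** *Let $T$ commute with all affine transformations and with one transformation $\psi$ that is not affine.*

(1) *If $\psi$ is Möbius, then $T$ is projective.*

(2) *If $\psi$ is not Möbius, then $T$ commutes with all transformations, and $T(y)\in\{y_1,\dots,y_n,+\infty\}$ for every $y$.*

Thus projective estimators are the only candidates for an improvement, and we now construct one. Let $\hat q_j=\hat q_n(r^{j-1}\tau_n|x)$, and let $\hat\zeta_j=1/(\hat q_j-\hat q_1)$ for $j\ge2$. In place of the Pickands ratio we use the cross-ratio
$$\hat\chi=\frac{(\hat q_3-\hat q_1)(\hat q_4-\hat q_2)}{(\hat q_2-\hat q_1)(\hat q_4-\hat q_3)}=\frac{\hat\zeta_2-\hat\zeta_4}{\hat\zeta_3-\hat\zeta_4}.$$
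We estimate $\gamma^2$ by the solution $\hat\kappa\ge0$ of $2+2\cosh(\Delta\sqrt{\hat\kappa})=\hat\chi\vee4$.

Let $p_\kappa(s)=(1,c_\kappa(s),\dot c_\kappa(s))^\top$, and let $A_\kappa$ be the matrix with rows $p_\kappa(s_j)^\top$, $2\le j\le K$. Define
$$\Sigma_\kappa=\big(c_\kappa'(s_i)c_\kappa'(s_j)(e^{s_i\wedge s_j}-1)\big)_{2\le i,j\le K},\qquad J_\kappa=A_\kappa^\top\Sigma_\kappa^{-1}A_\kappa .$$
Both matrices are invertible by Lemma 4.3. The weights $w(\kappa)=\Sigma_\kappa^{-1}A_\kappa J_\kappa^{-1}p_\kappa(L_n)$ minimize $w^\top\Sigma_\kappa w$ subject to
$$\sum_{j=2}^Kw_j(\kappa)p_\kappa(s_j)=p_\kappa(L_n).\tag{2.3}$$
In particular, they sum to one. Following [2], we insert the pilot estimate into the optimal weights. The estimator adds a weighted harmonic mean of spacings to the threshold:
$$\hat q_n^M(\varphi_n|x)=\hat q_1+\Big(\sum_{j=2}^K\frac{w_j(\hat\kappa)}{\hat q_j-\hat q_1}\Big)^{-1}.\tag{2.4}$$
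It is set to $+\infty$ if the $\hat q_j$ are not finite and distinct, or if the sum is not positive.

### 2.3 Asymptotic Results

Let $p^*=(1,|\gamma|/2,1/(4|\gamma|))^\top$ for $\gamma\ne0$, and $p^*=(0,0,1/12)^\top$ for $\gamma=0$. Put $v_{K,r}(\gamma)=p^{*\top}J_{\gamma^2}^{-1}p^*$ and
$$v(\gamma)=\begin{cases}1/36,&\gamma=0,\\[2pt] \dfrac{(1-|\gamma|)^2(1-2|\gamma|)}{4\gamma^2},&0<|\gamma|<1/2,\\[6pt] 0,&|\gamma|\ge1/2.\end{cases}$$
We shall use the range condition
$$\Lambda_nU_\gamma(D_n)=o(\sqrt{k_n}).\tag{2.5}$$
It always holds for $\gamma<0$. It means $L_n=o(k_n^{1/4})$ for $\gamma=0$, and $D_n=o(k_n^{1/(2\gamma)})$ for $\gamma>0$.

**Theorem 2.2** *The estimator* (2.4) *is projective. Under* (F1)–(F4) *and* (2.5),
$$\frac{\hat q_n^M(\varphi_n|x)-q(\varphi_n|x)}{a_n\delta_nR_n}\xrightarrow{d}N(0,v_{K,r}(\gamma)).$$
*Moreover, $v_{K,r}(\gamma)\to v(\gamma)$ as $r\to1$ and $r^K\to0$.*

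The normalization in [6, Corollary 2.6] has $U_\gamma'(D_n)$ in place of $R_n$. The ratio $R_n/U_\gamma'(D_n)$ is asymptotic to $1$ for short tails, to $2L_n$ for light tails, and to $D_n^\gamma/(\gamma L_n)$ for heavy tails. We next show that, for $|\gamma|<1/2$, no projective estimator improves on $R_n$ or on $v(\gamma)$.

Fix the law of $X$. Let $\mathcal G_n(z)$ consist of all models with continuous conditional distribution functions such that
$$q(\tau_n/t\,|\,u)=U_z(t)\qquad\text{for all }t\ge1\text{ and }u\in B(x,h).$$
Above the threshold, these models have neither tail bias nor covariate bias. Taking the threshold to be $0$ and the scale to be $1$ is no restriction for affine equivariant estimators. Let
$$\mathcal P_n(C)=\bigcup\big\{\mathcal G_n(z):|z-\gamma|\le Ck_n^{-1/4}\big\},$$
and let $\Phi$ be the standard normal distribution function.

**Theorem 2.3** *Let $|\gamma|<1/2$ and $t>0$, and assume* (2.5). *Define*
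$$\mathcal R_n(C)=\inf_{T\ \mathrm{projective}}\ \sup_{P\in\mathcal P_n(C)}P\Big(|T-q(\varphi_n|x)|>tR_n\sqrt{v(\gamma)/k_n}\Big).$$
*Then*
$$\lim_{C\to\infty}\liminf_{n\to\infty}\mathcal R_n(C)=\lim_{C\to\infty}\limsup_{n\to\infty}\mathcal R_n(C)=2\Phi(-t).$$

For comparison, let $-1/2<\gamma<0$. The inverse Fisher information for $(\gamma,\log a)$ in the generalized Pareto model with scale $a$ is
$$(1+\gamma)\begin{pmatrix}1+\gamma&-1\\-1&2\end{pmatrix};$$
see [11]. The target tends to the endpoint $-a/\gamma$, whose gradient divided by $aR_n$ tends to $(1,-\gamma)$. The unconstrained information bound is therefore $(1+\gamma)^2(1+2\gamma)$. Projective equivariance multiplies it by exactly $1/(4\gamma^2)$.

For $\gamma\ge0$, equivariance also limits how far one can extrapolate. Call a sequence of estimators *uniformly consistent* if $T/q(\varphi_n|x)\to1$ in probability, uniformly over $\mathcal P_n(1)$. Define
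$$e_n=\begin{cases}L_n^2/\sqrt{k_n},&\gamma=0,\\ D_n^\gamma/\sqrt{k_n},&0<\gamma<1/2,\\ \sqrt{D_n/(k_n\log k_n)},&\gamma=1/2,\\ (D_n/k_n)^\gamma,&\gamma>1/2.\end{cases}$$

**Theorem 2.4** *Let $\gamma\ge0$.*

(1) *There is $\epsilon_0>0$ such that, for all large $n$ and every projective $T$,*
$$\sup_{P\in\mathcal P_n(1)}P\Big(\Big|\frac{T}{q(\varphi_n|x)}-1\Big|>\epsilon_0(e_n\wedge1)\Big)\ge\epsilon_0 .$$

(2) *Uniformly consistent projective estimators exist if and only if $e_n\to0$.*

(3) *Let $T$ be the estimator of* [6], *computed from* (2.1) *with the uniform kernel and intermediate order $\tau_n/2$. If $L_n=o(\sqrt{k_n})$, then $T$ is uniformly consistent, and*
$$T-q(\varphi_n|x)=O_{\mathbb P}\big(U_z'(D_n)/\sqrt{k_n}\big)\quad\text{uniformly over }P\in\mathcal G_n(z)\subset\mathcal P_n(1).\tag{2.6}$$

Display (2.6) is the rate of [6, Corollary 2.6]. When the target lies at or beyond the edge of the local sample, we obtain the following answer to the question in the introduction.

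**Corollary 2.5** *Let $\gamma\in\mathbb R$, $n\rho_x(h)\varphi_n=O(1)$ and $L_n=o(\sqrt{k_n})$. Projective estimators satisfying* (2.6) *exist if and only if $\gamma<0$.*

## 3 Examples

**Beta responses.** Equivariance can also weaken the bias condition. As in Case 1 of [6, Section 3], let $Y$ given $X=x$ be $\mathrm{Beta}(b,b)$ with $b>1$, so that $\gamma=-1/b$. For small $t>0$, the function $\bar F(1-t|x)^{1/b}$ is a constant multiple of a convergent power series $t-\frac{b-1}{b+1}t^2+\cdots$. Inverting this series gives
$$1-q(p|x)=\frac{b_1p^{1/b}}{1-b_2p^{1/b}}+O(p^{3/b}),\qquad b_1,b_2>0.$$
Put $a_n=b_1\tau_n^{1/b}/b$ and $\omega_n=b_2\tau_n^{1/b}$. Then, uniformly in $s>0$,
$$Q_n(s)=\Big(\frac{(1-\omega_n)^2}{U_\gamma(e^s)}-\gamma\omega_n(1-\omega_n)\Big)^{-1}+O(\tau_n^{2/b}).$$
Hence (F4) holds as soon as $\tau_n^{2/b}=o(\delta_n)$. The bias condition of [6, Theorem 2.5] requires $\tau_n^{1/b}=o(\delta_n)$, because $Q_n(s_3)/Q_n(s_2)$ differs from its limit by the exact order $\omega_n$. In the design of [6] one has $b<2.22$, so the factor $1/(4\gamma^2)$ is below $1.24$.

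**Pareto responses.** For heavy tails, the obstruction is present at a single fixed law. Let $Y$ be independent of $X$, with $q(p|x)=U_\gamma(1/p)$ and $\gamma>0$. The proof of Theorem 2.4(1) for $\gamma>0$ remains valid with $\tau_n=1$ and with the ball replaced by $\mathcal F$. Its two models on the original scale then both equal this law. The lower bound therefore holds at this law, with $k_n=n$ and $D_n=1/\varphi_n$. If $\gamma>1/2$, no projective estimator satisfies $T/q(1/n|x)\to1$ in probability, even one designed with full knowledge of the law.

## 4 Proofs

We begin with five lemmas. The first combines the orbit argument of [12] with a smoothing device from [7].

Let $\psi$ be a transformation on $I$ with $\psi'>0$, and let $\mathcal O_m=\{y\in\mathbb R^m:y_1<\dots<y_m\}$. A *move* applies an affine transformation, $\psi$ or $\psi^{-1}$ to all coordinates, provided that they all lie in its domain. Two points are *equivalent* if a finite chain of moves joins them.

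**Lemma 4.1** *If $\mathcal O_m$ has more than one equivalence class, then for both $\phi=\psi$ and $\phi=\psi^{-1}$, the functions $1/\phi'$ and $\phi/\phi'$ are polynomials of degree at most $m-2$.*

*Proof* Since $\mathcal O_m$ is connected, some point $y$ is not interior to its class. Take $a>0$ and $b$ such that every $ay_i+b$ lies in the domain of $\phi$. Apply coordinatewise the maps
$$w\mapsto\frac{\phi^{-1}(\phi(aw+b)+t)-b}{a},\qquad w\mapsto\frac{\phi^{-1}(e^t\phi(aw+b))-b}{a}.$$
For $(t,w)$ near $(0,y)$ they are $C^1$ and are chains of moves. At $t=0$ they equal the identity. Their velocities at $(0,y)$ are $a^{-1}(f(ay_i+b))_{i\le m}$, with $f=1/\phi'$ and $f=\phi/\phi'$, respectively.

If these velocities spanned $\mathbb R^m$, we could compose $m$ of the maps, and the inverse function theorem would make $y$ interior to its class. Hence there is $\lambda\ne0$ such that
$$\sum_{i=1}^m\lambda_if(ay_i+b)=0$$
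for all the above $\phi,f,a,b$. By the Vandermonde determinant, $\sum_i\lambda_iy_i^p\ne0$ for some integer $0\le p\le m-1$.

Let $f_\epsilon$ be the convolution of $f$ with a smooth density supported in $[-\epsilon,\epsilon]$. It satisfies the same relation whenever $[b-\epsilon,b+\epsilon]$ lies in the domain and $a$ is small. Differentiating $p$ times in $a$ and letting $a\downarrow0$ gives $f_\epsilon^{(p)}(b)=0$. Thus $f$ is a locally uniform limit of polynomials of degree less than $p$, and is itself such a polynomial. $\square$

The next lemma is a version of [6, Theorem 2.2] for (2.1) and for laws that depend on $n$. It holds for every $K\ge1$.

**Lemma 4.2** *Under* (F1)–(F3),
$$\frac{\hat q_j-q(\tau_n|x)}{a_n}=Q_n(s_j)+\delta_ne^{\gamma s_j}G_{n,j},\qquad j=1,\dots,K,$$
*where $(G_{n,j})$ converges in distribution to a centred normal vector $(G_j)$ with covariances $e^{s_i\wedge s_j}$.*

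*Proof* Fix $t_1,\dots,t_K$ and let $y_j=q(\tau_ne^{-s_j-\delta_nt_j}|x)$. With probability tending to one the ball contains some $X_i$. In that case $\hat q_j\le y_j$ if and only if
$$S_{n,j}:=\frac{\sum_i\mathcal K_i(\mathbb I\{Y_i>y_j\}-\tau_ne^{-s_j})}{nm_1\tau_ne^{-s_j}\delta_n}\le0.$$
By (F3), $\mathbb ES_{n,j}\to-t_j$ and
$$\mathrm{cov}(S_{n,i},S_{n,j})=\frac{nm_2\tau_ne^{-(s_i\vee s_j)}(1+o(1))}{(nm_1\tau_n\delta_n)^2e^{-s_i-s_j}}\to e^{s_i\wedge s_j}.$$
By (F1), each summand is bounded by $O(\delta_n)$. Lindeberg's theorem gives
$$\mathbb P(\hat q_j\le y_j\text{ for all }j)\to\mathbb P(G_j\le t_j\text{ for all }j).$$
Finally, (F2) gives $Q_n(s_j+\delta_nt_j)=Q_n(s_j)+\delta_ne^{\gamma s_j}(t_j+o(1))$. $\square$

For $\lambda\in\mathbb R^3$ and $\nu=\sqrt\kappa$, direct differentiation yields
$$u_{\kappa,\lambda}(s):=-\frac{\lambda^\top p_\kappa(s)}{c_\kappa'(s)}=2\lambda_1\frac{\cosh\nu s-1}{\nu^2}+\lambda_2\frac{\sinh\nu s}{\nu}+\lambda_3\frac{\sinh\nu s-\nu s}{2\nu^3}.\tag{4.1}$$
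For $\nu=0$ this reads $\lambda_1s^2+\lambda_2s+\lambda_3s^3/12$. Thus $u_{\kappa,\lambda}(0)=0$. The map $\lambda\mapsto u_{\kappa,\lambda}'$ is a bijection onto the span of $1,e^{\nu s},e^{-\nu s}$, or onto the polynomials of degree at most two if $\nu=0$. Put
$$\mathcal I(\lambda)=\int_0^\infty u_{\gamma^2,\lambda}'(s)^2e^{-s}ds .$$

**Lemma 4.3** (1) *$\Sigma_\kappa$ and $J_\kappa$ are positive definite and continuous in $\kappa\ge0$.*

(2) *If $\kappa\ge0$ varies with $n$ and $(\kappa-\gamma^2)\Lambda_n^2\to0$, then $p_\kappa(L_n)/\Lambda_n\to p^*$ and $\ddot c_\kappa(L_n)=O(\Lambda_n^3)$.*

(3) *$\min\{\mathcal I(\lambda):\lambda^\top p^*=1\}=1/v(\gamma)\in(0,\infty]$. Also, $v_{K,r}(\gamma)\to v(\gamma)$ as $r\to1$ and $r^K\to0$.*

*Proof* (1) Continuity is clear. The matrix $\Sigma_\kappa$ is the covariance matrix of $(c_\kappa'(s_j)(G_j-G_1))_{j\ge2}$, and $(G_j)$ has independent increments with variances $e^{s_{j+1}}-e^{s_j}$. Hence $\Sigma_\kappa$ is positive definite and, with $u=u_{\kappa,\lambda}$,
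$$\lambda^\top J_\kappa\lambda=\sum_{j=1}^{K-1}\frac{(u(s_{j+1})-u(s_j))^2}{e^{s_{j+1}}-e^{s_j}}.\tag{4.2}$$
If this sum vanishes, then $u'$ has three zeros by Rolle's theorem. For $\lambda\ne0$ it has at most two.

(2) For $\gamma\ne0$, write $c_\kappa(s)=\sqrt\kappa/2+\sqrt\kappa/(e^{\sqrt\kappa s}-1)$. As $s\to\infty$, the second term and its derivatives in $\kappa$ tend to zero uniformly near $\gamma^2$. For $\gamma=0$, write $c_\kappa(s)=f(\kappa s^2)/s$, where $f(w)=1+w/12+\cdots$ is analytic at zero. Then $\dot c_\kappa(s)=sf'(\kappa s^2)$ and $\ddot c_\kappa(s)=s^3f''(\kappa s^2)$. Both claims follow.

(3) Let $\nu=|\gamma|>0$ and $u=u_{\gamma^2,\lambda}$. By (4.1), the constraint says that $e^{\nu s}$ has coefficient $1/\nu$ in $u'$. The minimum is therefore infinite for $\nu\ge1/2$.

For $\nu<1/2$, the inner product of $e^{as}$ and $e^{bs}$ in $L^2(e^{-s}ds)$ is $1/(1-a-b)$. By Cauchy's determinant formula, the squared distance from $e^{\nu s}$ to the span of $1$ and $e^{-\nu s}$ is
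$$\frac1{1-2\nu}\prod_{b\in\{0,-\nu\}}\Big(\frac{\nu-b}{1-\nu-b}\Big)^2=\frac{4\nu^4}{(1-2\nu)(1-\nu)^2}.$$
Division by $\nu^2$ gives $1/v(\gamma)$.

For $\gamma=0$, the constraint says that $s^2$ has coefficient $3$ in $u'$. The monic Laguerre polynomial $s^2-4s+2$ has squared norm $4$, so the minimum is $36$.

Next, $1/v_{K,r}(\gamma)$ is the minimum of (4.2), at $\kappa=\gamma^2$, under the same constraint. By the Cauchy–Schwarz inequality, (4.2) is at most $\mathcal I(\lambda)$. Hence $v_{K,r}(\gamma)\ge v(\gamma)$.

For fixed $N$, the terms of (4.2) with $s_{j+1}\le N$ form a quadratic form that converges to the positive definite form $\int_0^Nu'^2e^{-s}ds$. Hence $\liminf1/v_{K,r}(\gamma)\ge\mu_N$, where $\mu_N$ is the constrained minimum of the latter form. The sequence $\mu_N$ increases, and it remains to show that $\lim\mu_N\ge1/v(\gamma)$. This is trivial if the limit is infinite. Otherwise the minimizers are bounded, and any limit point $\lambda$ satisfies the constraint and $\mathcal I(\lambda)\le\lim\mu_N$. $\square$

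Let $E$ be a standard exponential variable. The next proof adapts that of [14, Lemma 7.6] to a moving endpoint.

**Lemma 4.4** *Let $|\gamma|<1/2$ and $\lambda\in\mathbb R^3$, with $\lambda_3\ge0$ if $\gamma=0$. For small $\theta\ge0$, put*
$$\zeta^\theta=(1+\lambda_2\theta)c_{\gamma^2+\lambda_3\theta}-\gamma/2+\lambda_1\theta,$$
*and let $f_\theta$ be the density of $\zeta^\theta(E)$. There is a function $\ell$ with $\int\ell^2f_0=\mathcal I(\lambda)$ such that*
$$\theta^{-1}(\sqrt{f_\theta}-\sqrt{f_0})\to\tfrac12\ell\sqrt{f_0}\quad\text{in }L^2\text{ as }\theta\downarrow0.$$

*Proof* For $y>\zeta^\theta(\infty)$, let $s=s(\theta,y)$ solve $\zeta^\theta(s)=y$. The distribution function at $y$ is $e^{-s}$, so $f_\theta(y)=e^{-s}/|\partial_s\zeta^\theta(s)|$. Moreover, $\partial_\theta s=u_\theta(s)$, where $u_\theta=-\partial_\theta\zeta^\theta/\partial_s\zeta^\theta$. Differentiating $\partial_\theta e^{-s}=-u_\theta(s)e^{-s}$ in $y$ gives
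$$\partial_\theta\log f_\theta(y)=u_\theta'(s)-u_\theta(s).$$
Let $\ell$ be this score at $\theta=0$.

The function $u_\theta$ has the form (4.1), with parameters continuous in $\theta$, and $u_0=u_{\gamma^2,\lambda}$. For a fixed $\nu'\in(|\gamma|,1/2)$, both $u_\theta$ and $u_\theta'$ are $O(e^{\nu's})$, uniformly for small $\theta$. The information $i(\theta)=\int_0^\infty(u_\theta'-u_\theta)^2e^{-s}ds$ is therefore continuous. Integration by parts gives $i(0)=\mathcal I(\lambda)$.

If $\zeta^\theta(\infty)$ approaches $y$ from below, then $s(\theta,y)\to\infty$ and $f_\theta(y)\to0$. Thus $\theta\mapsto\sqrt{f_\theta(y)}$ is continuous, and it is $C^1$ where it is positive. Its increment is consequently bounded by the integral of its absolute derivative over the set where it is positive. The Cauchy–Schwarz inequality and Fubini's theorem give
$$\theta^{-2}\int(\sqrt{f_\theta}-\sqrt{f_0})^2\le\frac1{4\theta}\int_0^\theta i(t)dt\to\frac{i(0)}4 .$$
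The difference quotients converge to $\frac12\ell\sqrt{f_0}$ at every $y\ne\zeta^0(\infty)$. Together with the bound on their norms, this gives convergence in $L^2$. $\square$

The last lemma transfers the risk of a projective estimator to another scale. Let
$$\zeta(s)=\alpha/U_z(e^s)+\beta,\qquad\alpha>0,\ |\beta|<1,\tag{4.3}$$
and suppose that $\zeta>0$ on $(0,\infty)$. Define a model $\tilde P_\zeta$ as follows. Given $X\in B(x,h)$, let $Y=1/\zeta(E)$ with probability $\tau_n$. In all other cases, let $Y$ be uniform on $(-1,0)$. We use the conventions $1/\infty=0$ and $1/0=\infty$.

**Lemma 4.5** *There is $P\in\mathcal G_n(z)$ with the following property. Let $q=U_z(D_n)$, $0<\eta<1$ and $\alpha+\beta(1+\eta)q>0$. Then every projective $T$ satisfies*
$$P(|T/q-1|>\eta)\ge\tilde P_\zeta\Big(\Big|\frac1T-\zeta(L_n)\Big|>\frac{\alpha\eta}{(1-\eta)q}\Big).$$

*Proof* The map $M(y)=y/(\alpha+\beta y)$ is a Möbius transformation on $I=\{y:\alpha+\beta y>0\}$. Its range contains $(-1,0)$, and $M(U_z(e^s))=1/\zeta(s)$. Let $P$ be the law of $(X,M^{-1}(Y))$ under $\tilde P_\zeta$. Then $P\in\mathcal G_n(z)$.

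If $y\in I^n$ and $|T(y)/q-1|\le\eta$, then $T(y)\in I$. Equivariance gives
$$\Big|\frac1{T(M(y))}-\zeta(L_n)\Big|=\Big|\frac\alpha{T(y)}-\frac\alpha q\Big|\le\frac{\alpha\eta}{(1-\eta)q}.\qquad\square$$

### 4.1 Proof of Theorem 2.1

A move applied to $(y_1,\dots,y_n,t)$ preserves the truth of the statement $T(y)=t$.

(1) Here $1/\psi'$ has degree exactly two. By Lemma 4.1, $\mathcal O_3$ is a single class. Let $M$ be a Möbius transformation whose domain contains $y_1,\dots,y_n,t$. Choose $w_1<w_2<w_3$ in that domain so that all these points lie in $[w_1,w_3]$.

Some chain of moves sends $(w_1,w_2,w_3)$ to its image under $M$. Each move has an interval as its domain, so the chain is defined on $[w_1,w_3]$. It is a Möbius map that agrees with $M$ at three points, and hence equals $M$. Thus $T$ commutes with $M$.

(2) Restrict $\psi$ to a component of the nonempty open set $\{\psi'>0\}$. The restriction is not Möbius. This holds by assumption if the component is $I$. Otherwise $\psi$ is finite and $\psi'$ vanishes at an endpoint of the component, which is impossible for a Möbius map. We may therefore assume that $\psi'>0$.

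Suppose that some $\mathcal O_m$ has more than one class. By Lemma 4.1, both $\psi$ and $\psi^{-1}$ are rational functions. Degrees multiply under composition, so $\psi$ has degree one, a contradiction.

Hence the truth of $T(y)=t$ depends only on the ordering of $y_1,\dots,y_n,t$, including ties. It follows that $T$ commutes with all transformations. If $T(y)=t$ were finite and different from every $y_i$, we would also have $T(y)=t'$ for all $t'$ near $t$, which is impossible. $\square$

### 4.2 Proof of Theorem 2.2

Let $M$ be a Möbius transformation whose domain $I$ contains the data. Each finite $\hat q_j$ is a response selected by ranks, so it is mapped to $M(\hat q_j)$. There are $\alpha>0$ and $\beta$, depending on $M$ and $\hat q_1$, such that
$$\frac1{M(t)-M(\hat q_1)}=\frac{\alpha}{t-\hat q_1}+\beta,\qquad t\in I,\ t>\hat q_1.\tag{4.4}$$
Hence $\hat\chi$ and $\hat\kappa$ are unchanged. Since the weights sum to one, $\hat\zeta=\sum_jw_j(\hat\kappa)\hat\zeta_j$ becomes $\alpha\hat\zeta+\beta$. By (4.4), an estimate $t\in I$ becomes $M(t)$. The converse follows by using $M^{-1}$. Thus (2.4) is projective.

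We may now take $q(\tau_n|x)=0$ and $a_n=1$. Write $c=c_{\gamma^2}$, $\zeta(s)=1/U_\gamma(e^s)$ and $U_n=U_\gamma(D_n)$. Then $c'(s)=-e^{\gamma s}\zeta(s)^2$ and $(e^{\gamma s}-1)\zeta(s)=\gamma$. Lemma 4.2 and (F4) give
$$\begin{aligned}\hat\zeta_j&=\zeta_n(s_j)-\delta_n\zeta(s_j)^2(e^{\gamma s_j}G_{n,j}-G_{n,1})+o_{\mathbb P}(\delta_n)\\&=(1-\gamma\delta_nG_{n,1})\zeta_n(s_j)+\delta_nc'(s_j)(G_{n,j}-G_{n,1})+o_{\mathbb P}(\delta_n).\end{aligned}\tag{4.5}$$

The addition formula for $\coth$ gives
$$\frac{\zeta_n(s_2)-\zeta_n(s_4)}{\zeta_n(s_3)-\zeta_n(s_4)}=2+2\cosh(\Delta\sqrt{\kappa_n}).$$
As a function of $\kappa_n\ge0$, the right side has derivative at least $\Delta^2$. Therefore $\hat\kappa-\kappa_n=O_{\mathbb P}(\delta_n)$. By (2.5), $\delta_n\Lambda_n^2\to0$, so Lemma 4.3 yields
$$w(\hat\kappa)/\Lambda_n\xrightarrow{p}w^*:=\Sigma_{\gamma^2}^{-1}A_{\gamma^2}J_{\gamma^2}^{-1}p^* .$$

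By (2.3), the function $\kappa\mapsto\sum_jw_j(\hat\kappa)c_\kappa(s_j)-c_\kappa(L_n)$ and its first derivative vanish at $\hat\kappa$. Its second derivative is $O_{\mathbb P}(\Lambda_n^3)$ between $\hat\kappa$ and $\kappa_n$. Hence
$$\sum_jw_j(\hat\kappa)\zeta_n(s_j)=\zeta_n(L_n)+O_{\mathbb P}(\delta_n^2\Lambda_n^3)=\zeta_n(L_n)+o_{\mathbb P}(\delta_n\Lambda_n).$$
Combining this with (4.5), we get
$$\hat\zeta=(1-\gamma\delta_nG_{n,1})\zeta_n(L_n)+\delta_n\Lambda_n(\xi_n+o_{\mathbb P}(1)),\qquad\xi_n=\sum_jw_j^*c'(s_j)(G_{n,j}-G_{n,1}).$$
The limit of $\xi_n$ is centred normal with variance $w^{*\top}\Sigma_{\gamma^2}w^*=v_{K,r}(\gamma)$.

Since $\zeta_n(L_n)U_n\to1$ and $\delta_n\Lambda_nU_n\to0$, we have $\hat\zeta/\zeta_n(L_n)\to1$ in probability. Taking reciprocals and adding $\hat q_1=\delta_nG_{n,1}$ gives
$$\hat q_n^M(\varphi_n|x)-\frac1{\zeta_n(L_n)}=\delta_nG_{n,1}(1+\gamma U_n)-\delta_nR_n(\xi_n+o_{\mathbb P}(1)).$$
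For every sign of $\gamma$, $1+\gamma U_n=D_n^\gamma=o(R_n)$. The last condition in (F4) now gives the normal limit. The convergence of $v_{K,r}(\gamma)$ is Lemma 4.3(3). $\square$

### 4.3 Proof of Theorem 2.3

(i) *Upper bound.* We first allow any $\gamma$ satisfying (2.5). Take any sequence of models in $\mathcal G_n(z_n)$ with $|z_n-\gamma|\le Ck_n^{-1/4}$. Then
$$U_{z_n}(D_n)\sim U_\gamma(D_n),\qquad(z_n^2-\gamma^2)\Lambda_n^2\to0.\tag{4.6}$$
This is immediate for $\gamma<0$. For $\gamma\ge0$, it follows from $|z_n-\gamma|L_n\to0$ and $0\le\partial_z\log U_z(D_n)\le L_n$.

Use (2.4) with the uniform kernel and intermediate order $e^{-\epsilon}\tau_n$. With $a_n=e^{\epsilon z_n}$, we have $Q_n(s)=U_{z_n}(e^s)$ for $s\ge-\epsilon$. Assumptions (F1)–(F4) hold with $\zeta_n=c_{z_n^2}-z_n/2$. In terms of the original $k_n$ and $R_n$, Theorem 2.2 gives
$$\frac{\sqrt{k_n}}{R_n}\big(\hat q_n^M(\varphi_n|x)-q(\varphi_n|x)\big)\xrightarrow{d}N\big(0,e^{\epsilon(1-2|\gamma|)}v_{K,r}(\gamma)\big).\tag{4.7}$$
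The sequence of models was arbitrary, so the convergence is uniform over $\mathcal P_n(C)$. For $|\gamma|<1/2$, letting $\epsilon\to0$, $r\to1$ and $r^K\to0$ gives $\limsup_n\mathcal R_n(C)\le2\Phi(-t)$ for every $C$.

(ii) *Lower bound.* Write $v=v(\gamma)$. By Lemma 4.3(3), there is $\lambda$ with $\mathcal I(\lambda)=1$ and $\lambda^\top p^*=\sqrt v$. If $\gamma=0$, then $\lambda_3=2$. Fix $t'>t$ and an integer $N\ge1$. Consider the path of Lemma 4.4 at the points
$$\theta_j=2jt'/\sqrt{k_n},\qquad j=0,\dots,N.$$

Let $z_j$ be the square root of $\gamma^2+\lambda_3\theta_j$ that is negative if $\gamma<0$ and nonnegative otherwise. For a suitable $C$, all $|z_j-\gamma|$ are eventually at most $Ck_n^{-1/4}$. By (2.2), $\zeta^{\theta_j}$ has the form (4.3), with $z=z_j$ and $(\alpha_j,\beta_j)\to(1,0)$.

We check the positivity conditions of Lemma 4.5. For $\gamma<0$ they hold eventually, because the $U_{z_j}$ are uniformly bounded on $[1,\infty)$. For $\gamma\ge0$ we have $\beta_j=\zeta^{\theta_j}(\infty)$. This is eventually nonnegative, because
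$$\zeta^\theta(\infty)=\theta\sqrt v+O(\theta^2)\quad(\gamma>0),\qquad\zeta^\theta(\infty)=\sqrt{\theta/2}+O(\theta)\quad(\gamma=0).$$

Let $\tilde P_j$ and $P_j\in\mathcal P_n(C)$ be the resulting models. Apply Lemma 4.5 with $\eta=tR_n\sqrt{v/k_n}/U_{z_j}(D_n)$, which tends to zero. By (4.6), the error probability in the theorem under $P_j$ is at least
$$\pi_j:=\tilde P_j\Big(|1/T-\zeta^{\theta_j}(L_n)|>(t+o(1))\Lambda_n\sqrt{v/k_n}\Big),$$
where the $o(1)$ term does not depend on $T$. On the other hand, Lemma 4.3(2) gives
$$\zeta^{\theta_{j+1}}(L_n)-\zeta^{\theta_j}(L_n)=(2t'+o(1))\Lambda_n\sqrt{v/k_n}.$$
Let $\mu_j$ be the midpoint of these two values. Since $t'>t$, for large $n$ we have
$$\sum_{j=0}^N\pi_j\ge\sum_{j=0}^{N-1}\big[\tilde P_j(1/T\ge\mu_j)+\tilde P_{j+1}(1/T<\mu_j)\big]\ge\sum_{j=0}^{N-1}\tilde{\mathbb E}_0(\mathcal L_j\wedge\mathcal L_{j+1}).\tag{4.8}$$
Here $\mathcal L_j$ is the density of the absolutely continuous part of the law of the sample under $\tilde P_j$ with respect to its law under $\tilde P_0$.

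The models $\tilde P_j$ differ only in the law of the positive responses. Hence $\mathcal L_j$ is the product of $(f_{\theta_j}/f_0)(1/Y_i)$ over those responses. Their number is binomial with mean $k_n$, and so equals $k_n(1+o_{\mathbb P}(1))$.

Differentiability in quadratic mean implies the following expansion [14, Theorem 7.2 and Lemma 25.14]. The score $\ell$ is centred, and for independent $\xi_i$ with density $f_0$ and $0\le b_m\to b$,
$$\sum_{i\le m}\log\frac{f_{b_m/\sqrt m}}{f_0}(\xi_i)=\frac b{\sqrt m}\sum_{i\le m}\ell(\xi_i)-\frac{b^2}2\int\ell^2f_0+o_{\mathbb P}(1).$$
Condition on the number of positive responses. It follows that the $\mathcal L_j$ converge jointly in distribution to $\exp(2jt'Z-2j^2t'^2)$, with $Z$ standard normal. The minimum of two consecutive limits has expectation $2\Phi(-t')$. By Fatou's lemma and (4.8),
$$\liminf_{n\to\infty}\mathcal R_n(C)\ge\frac{N}{N+1}\,2\Phi(-t').$$
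Since $\mathcal R_n(C)$ increases with $C$, letting $N\to\infty$ and $t'\downarrow t$ completes the proof. $\square$

### 4.4 Proof of Theorem 2.4

(i) *Part* (1). Put $\bar e=e_n\wedge1$. For two functions $\zeta,\zeta^*$ of the form (4.3), let $H^2=\int(\sqrt f-\sqrt{f^*})^2$, where $f$ and $f^*$ are the densities of $\zeta(E)$ and $\zeta^*(E)$. The Hellinger affinity of $\tilde P_\zeta$ and $\tilde P_{\zeta^*}$ is $1-k_nH^2/(2n)$. By Le Cam's inequality, the two error probabilities of any test between them sum to at least
$$\tfrac12\big(1-k_nH^2/(2n)\big)^{2n}.$$
It therefore suffices to find a pair with $k_nH^2=O(1)$ for which the two intervals for $1/T$ in Lemma 4.5 are disjoint, with $\eta$ a fixed multiple of $\bar e$.

Let $\gamma=0$, and put $z=\sqrt{\bar e}/L_n\le k_n^{-1/4}$. Take $\zeta=c_0$ and $\zeta^*=c_{z^2}$. These have the form (4.3) with indices $0$ and $z$, with $\alpha=1$, and with $\beta=0$ and $\beta=z/2$. Lemma 4.4 with $\lambda=(0,0,1)^\top$ gives $H^2=O(z^4)=O(1/k_n)$. Also,
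$$\zeta^*(L_n)-\zeta(L_n)=\frac1{L_n}\Big(\frac{\sqrt{\bar e}}2\coth\frac{\sqrt{\bar e}}2-1\Big)\ge\frac{\bar e}{13L_n}.$$
Both targets are at least $L_n$. With $\eta=\bar e/30$, both intervals have radius at most $\bar e/(29L_n)$, so they are disjoint.

Let $\gamma>0$, and put $b=\bar e/U_\gamma(D_n)\to0$. Take $\zeta(s)=1/U_\gamma(e^s)$ and $\zeta^*=\zeta+b$. With $\eta=\bar e/4$, both intervals have radius at most $b/3$, so they are disjoint. Here $f^*(y)=f(y-b)$ and
$$f(y)=y^{1/\gamma-1}(y+\gamma)^{-1/\gamma-1},\qquad y>0 .$$
Note that $f'^2/f=O(y^{1/\gamma-3}\wedge y^{-4})$. Split the integral at $2b$, and apply the Cauchy–Schwarz inequality on $(2b,\infty)$. This gives
$$H^2\le2\int_0^{2b}f+\frac{b^2}4\int_b^\infty\frac{f'^2}{f}=\begin{cases}O(b^2),&\gamma<1/2,\\ O(b^2\log(1/b)),&\gamma=1/2,\\ O(b^{1/\gamma}),&\gamma>1/2.\end{cases}$$
These are the three classical regimes of endpoint estimation; see [10, 16]. Since $b=O(e_nD_n^{-\gamma})$, we obtain $H^2=O(1/k_n)$ in each case.

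(ii) *Part* (2). Necessity follows from part (1). Suppose that $e_n\to0$, and take any sequence of models in $\mathcal G_n(z_n)\subset\mathcal P_n(1)$.

For $\gamma<1/2$, the condition $e_n\to0$ is (2.5). By (4.6) and (4.7), the estimator in (4.7) has relative error $O_{\mathbb P}(e_n)$.

For $\gamma>1/2$, we have $n\rho_x(h)\varphi_n\to\infty$. Take $T=\hat q_n(\varphi_n|x)$ with the uniform kernel, which is projective. Lemma 4.2, with $\varphi_n$ in place of $\tau_n$ and $a_n=D_n^{z_n}$, gives $T-q(\varphi_n|x)=o_{\mathbb P}(D_n^{z_n})$. This suffices, since $q(\varphi_n|x)\sim D_n^{z_n}/\gamma$.

For $\gamma=1/2$, let $m=\lfloor k_n/2\rfloor$ and $N=\lfloor\frac14\log_2m\rfloor$. Let $Y_{(1)}\ge Y_{(2)}\ge\cdots$ be the responses whose covariates lie in the ball, and put $Z_i=1/(Y_{(i)}-Y_{(m+1)})$ for $i\le m$. Define
$$\hat\sigma=Z_{\lceil4m/9\rceil}-Z_{\lceil m/4\rceil},\qquad\hat\mu=\frac1N\sum_{j=1}^N\Big(Z_{2^j}-\hat\sigma\sqrt{2^j/m}\Big),$$
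$$T=Y_{(m+1)}+\big(\hat\mu+\hat\sigma\sqrt{2/D_n}\big)^{-1}.$$
Set $T=+\infty$ if the last bracket is undefined or not positive. That bracket is a linear combination of the $Z_i$ whose coefficients sum to one. By (4.4), $T$ is projective.

The number of positive responses in the ball is $k_n(1+o_{\mathbb P}(1))$. Given this number, they can be written as $Y_{(i)}=U_{z_n}(1/\xi_{(i)})$, where the $\xi_{(i)}$ are increasing uniform order statistics. Thus
$$Z_i=\frac{\sigma W_i}{1-W_i},\qquad W_i=\Big(\frac{\Gamma_i}{\Gamma_{m+1}}\Big)^{z_n},\qquad\sigma=z_n\xi_{(m+1)}^{z_n}\xrightarrow{p}2^{-3/2},$$
where the $\Gamma_i$ are partial sums of independent standard exponential variables.

The two values of $W_i$ entering $\hat\sigma$ are $2/3+O_{\mathbb P}(m^{-1/4})$ and $1/2+O_{\mathbb P}(m^{-1/4})$. Hence $\hat\sigma=\sigma(1+O_{\mathbb P}(m^{-1/4}))$. Uniformly in $i\le m^{1/4}$,
$$W_i=\sqrt{\Gamma_i/m}\,\big(1+O_{\mathbb P}(m^{-1/4}\log m)\big)=O_{\mathbb P}(m^{-3/8}).$$
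It follows that
$$\hat\mu=\frac{\sigma}{N\sqrt m}\sum_{j=1}^N\big(\sqrt{\Gamma_{2^j}}-2^{j/2}\big)+O_{\mathbb P}(m^{-5/8}\log m).$$

Now
$$\mathbb E\Big|\sqrt{\Gamma_i}-\sqrt i-\frac{\Gamma_i-i}{2\sqrt i}\Big|\le\frac{\mathbb E(\Gamma_i-i)^2}{2i^{3/2}}=\frac1{2\sqrt i},$$
which is summable over $i=2^j$. The centred variables $2^{-j/2}(\Gamma_{2^j}-2^j)$ have covariances $2^{-|j-j'|/2}$. The sum in $\hat\mu$ is therefore $O_{\mathbb P}(\sqrt N)$, and
$$\hat\mu=O_{\mathbb P}\big((m\log m)^{-1/2}\big)=o_{\mathbb P}(D_n^{-1/2}).$$
Since $Y_{(m+1)}=O_{\mathbb P}(1)$, we get $T=2\sqrt{D_n}(1+o_{\mathbb P}(1))$. Finally, $L_n=O(\log k_n)$, so $U_{z_n}(D_n)\sim2\sqrt{D_n}$.

(iii) *Part* (3). The estimator is $T=\hat q_1+\hat aU_{\hat\gamma}(D_n/2)$, and the target is $U_z(2)+2^zU_z(D_n/2)$. The statistics $\hat\gamma$ and $\hat a$ of [6] are smooth functions of the $\hat q_j$, and they are exact at generalized Pareto quantiles. By Lemma 4.2, the differences $\hat\gamma-z$, $\hat a-2^z$ and $\hat q_1-U_z(2)$ are uniformly $O_{\mathbb P}(k_n^{-1/2})$.

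The logarithmic derivatives in $z$ of $U_z(D_n/2)$ and $U_z'(D_n/2)$ lie in $[0,L_n]$, and $1+U_z(D_n)=O(U_z'(D_n))$. Since $L_n=o(\sqrt{k_n})$, the mean value theorem gives (2.6). Uniform consistency follows from $U_z'(D_n)\le L_nU_z(D_n)$. $\square$

### 4.5 Proof of Corollary 2.5

For $\gamma<0$, use (4.7), noting that $R_n$ and $U_z'(D_n)$ both tend to $1/\gamma^2$.

For $\gamma\ge0$, (2.6) would give a relative error that is uniformly $O_{\mathbb P}(L_n/\sqrt{k_n})$. The assumptions say that $k_n=O(D_n)$ and $L_n/\sqrt{k_n}\to0$. In each of the four cases defining $e_n$, they imply $L_n/\sqrt{k_n}=o(e_n\wedge1)$. This contradicts Theorem 2.4(1). $\square$
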